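# Extinction of Dominant Actions in Stochastic Games under Regularized Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether regularized policy gradient learns a *strictly dominant* policy in a stochastic game, as it does in normal-form games. We show that the answer is governed by an explicit threshold on the discount factor, which depends only on the initial distribution. With $S\ge2$ states, the threshold is at most $1/(S+1)$, with equality when the initial state is uniform. At or below the threshold, a dominant policy is learned almost surely, from every initialization and whatever the opponents do. For every discount factor above it, we construct a two-player game in which each player has a free action and all other actions are costly, yet the free action *becomes extinct* for both players at every state. This happens with high probability from an open set of initial scores, for every regularizer in a standard class, and under exact or trajectory feedback. Under entropic regularization with exact gradients, it can happen from the uniform policy and from all but an arbitrarily small fraction of initial policies.

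## 1 Introduction

In a stochastic game [16], an action determines both a reward and the law of the next state. Policy gradient methods account for the second effect by assuming that the current policies will be followed afterward. For a single agent this is harmless, since first-order stationary policies are optimal when all states are visited [3].

With several learners and general rewards, the last-iterate guarantees closest to ours are local. Giannou et al. [11] proved that strict Nash policies attract nearby iterates. Abbadi, Laraki and Mertikopoulos [1] extended this to *Q-club* state-action sets, on which every allowed action has a larger Q-value than every excluded one. They note that a game may have disjoint Q-club sets, so that locality is unavoidable in general, and they ask how large the basins of attraction are.

That obstruction disappears under dominance. If each player has a policy that is strictly best against everything, there is only one Nash policy and only one minimal Q-club set. In normal-form games, the replicator dynamics then converge from every interior point [4], and so does regularized learning, with or without noise [7, 14]. This suggests the following question:

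*If a policy is strictly best whatever the other players do, does policy gradient learn it?*

Earlier work does not decide the matter. Dominated strategies can survive under other evolutionary dynamics [12, 15], but those dynamics already fail in normal-form games. Running a no-regret learner at each state controls the regret against fixed policies when the transitions are fixed [9]. When opponents also move the transitions, such control is computationally hard [2, 10], but these lower bounds do not address dominance. Finally, D'Andrea and Light [8] describe the empirical limits of statewise no-regret learning through one-stage deviations from the current policy. It is this comparison that can mislead a player with a dominant policy.

Our contributions are as follows.

1. We define an explicit threshold $\delta^\star(\rho)$ for every initial distribution $\rho$ of full support. Up to this threshold, dominant policies are learned globally and almost surely. In finite-horizon games, no threshold is needed.
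2. We prove that the threshold is exact for every $\rho$. Above it, two learners can both abandon, at every state, the only action that costs nothing.
3. We show that the basin of an equilibrium in strictly dominant policies can have arbitrarily small relative volume and can miss the uniform policy.

Our construction uses two classical ideas: Shapley's cycles of geometrically growing length [17], and the link between cumulative scores and best-reply dynamics [5, 13] (see [6] for a recent study of such cycles). Cycles and oscillating environments also drive the examples of [12, 15]. What is new here is the way the cycle acts through continuation values, and the synchronization of independent learners across states.

## 2 Preliminaries

**Setup of the game.** We use the model of [1]. There are finitely many players, states $\mathcal S=\{1,\dots,S\}$, finite action sets $\mathcal A_i$, rewards $r_i(s,\alpha)\in[-1,1]$, and a substochastic kernel $P(s'\mid s,\alpha)$ whose missing mass ends the episode. We assume that the *continuation probability*
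$$\delta=\max_{s,\alpha}\sum_{s'}P(s'\mid s,\alpha)$$
is less than one. The game is *$\delta$-discounted* if all these sums equal $\delta$. It is *acyclic* if the states can be ordered so that no transition leads to a strictly earlier state. The initial distribution $\rho$ has full support, and we label the states so that $\rho_1\le\dots\le\rho_S$.

**Values and policy gradient.** Let $\Pi=\prod_i\Delta(\mathcal A_i)^{\mathcal S}$ be the space of stationary policy profiles. For $\pi\in\Pi$, let $V_{i,s}(\pi)$ be the expected total reward of player $i$ from state $s$, and let $V_{i,\rho}=\sum_s\rho_sV_{i,s}$. The Q-value $Q_i^\pi(s,\alpha)$ is the expected total reward from $s$ when the first action of player $i$ is replaced by $\alpha$. The expected number $d^\pi(s)$ of visits to $s$ satisfies
$$d^\pi(s)\ge\rho_s,\qquad \sum_s\big(d^\pi(s)-\rho_s\big)\le\frac{\delta}{1-\delta}.\tag{1}$$
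The *advantage* of an action is $A_i^\pi(s,\alpha)=Q_i^\pi(s,\alpha)-V_{i,s}(\pi)$. The policy gradient field and its centered version are
$$v^s_{i\alpha}(\pi)=d^\pi(s)Q_i^\pi(s,\alpha),\qquad u^s_{i\alpha}(\pi)=d^\pi(s)A_i^\pi(s,\alpha).$$
Both are continuous and take values in the score space $\mathcal Y=\prod_i\mathbb R^{\mathcal S\times\mathcal A_i}$, which carries the sup norm. We call $(i,s)$ a *pair*.

## 3 Regularized policy gradient learning

**The learning framework.** A *regularizer* is given by a kernel $\theta$ that is continuous on $[0,1]$, continuously differentiable on $(0,1]$, and twice differentiable on $(0,1)$ with $\inf\theta''>0$. At each pair, the mirror map $\psi$ sends a score $y$ to the maximizer of $\sum_\alpha[y_\alpha p_\alpha-\theta(p_\alpha)]$ over the simplex. The players update
$$Y_{n+1}=Y_n+\gamma_n\big(v(\pi_n)+U_n+b_n\big),\qquad \pi_n=\psi(Y_n).\tag{RPG}$$
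The kernel $p\log p$ gives the softmax scheme, denoted (EPG), and $p^2/2$ gives lazily projected policy gradient.

The *rate function* $\varphi(x)$ is the maximizer of $xp-\theta(p)$ over $p\in[0,1]$. It is nondecreasing and tends to zero at $-\infty$. The decay is exponential for the entropic kernel, while $\varphi(x)=0$ for $x\le0$ for the Euclidean one.

**The gradient signal.** The process is adapted to a filtration $(\mathcal F_n)$. The noise and the bias satisfy $\mathbb E[U_n\mid\mathcal F_n]=0$, $\mathbb E[\|U_n\|^2\mid\mathcal F_n]\le\sigma_n^2$ and $\|b_n\|\le B_n$, for deterministic sequences
$$\gamma_n=\gamma n^{-\ell_\gamma},\qquad B_n=O(n^{-\ell_b}),\qquad\sigma_n=O(n^{\ell_\sigma}).$$
We write $\Gamma_n=\sum_{k\le n}\gamma_k$ and use the two regimes of [1].

**Assumption 1.** $\ell_\gamma\in(1/2,1]$, $\ell_\gamma+\ell_b>1$ and $\ell_\gamma-\ell_\sigma>1/2$.

**Assumption 2.** $\ell_\gamma\in[0,1]$, $\ell_b>0$ and $\ell_\sigma<1/2$, with $\ell_\sigma=1/2$ also allowed if $\ell_\gamma=1$.

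The first implies the second. With suitable schedules, both cover exact and stochastic gradients, optimistic and extragradient updates, and REINFORCE estimates [1, Table 1].

## 4 From local stability to global selection

### 4.1 Dominant policies and the threshold

**Definition 1.** A policy $\pi_i^\star$ is *strictly dominant* if $V_{i,\rho}(\pi_i^\star,\pi_{-i})>V_{i,\rho}(\pi_i,\pi_{-i})$ for all $\pi_i\ne\pi_i^\star$ and all $\pi_{-i}$.

For $S\ge2$, set
$$\lambda_j=\frac{\delta^2}{(1-\delta)\rho_j}\quad(j=1,2),\qquad \Phi_\rho(\delta)=\delta\big[S+(S-1)\lambda_1+\lambda_2\big]+\lambda_1\lambda_2 .$$
The function $\Phi_\rho$ increases from $0$ to $\infty$ on $[0,1)$. We define $\delta^\star(\rho)$ as the solution of $\Phi_\rho(\delta)=1$.

**Proposition 1.** *We have $\delta^\star(\rho)\le1/(S+1)$, with equality for uniform $\rho$.*

**Theorem 1.** *Suppose that the game is acyclic, or that $S\ge2$ and $\delta\le\delta^\star(\rho)$. Let player $i$ have a strictly dominant policy $\pi_i^\star$ and follow (RPG) under Assumption 1. Then, for every initialization and every adapted sequence of opposing policies, almost surely*
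$$\|\pi_{i,n}-\pi_i^\star\|_1\le c_0\,\varphi(C-c_1\Gamma_{n-1})\qquad\text{for all }n,$$
*where $c_0,c_1>0$ are constants and $C$ is a finite random variable. In particular, $\pi_{i,n}\to\pi_i^\star$.*

The proof uses a weighted sum of Fenchel couplings as an energy. The dominant action has a positive advantage at the state where the player currently loses most. Below the threshold, suitable weights make this gain cover the negative advantages it may have elsewhere.

### 4.2 Dominance is not enough

Call an action $*$ *free* for player $i$ if $r_i(s,\alpha)=0$ whenever $\alpha_i=*$, and $r_i(s,\alpha)<0$ otherwise. A free action is strictly dominant in every stage game. Playing it everywhere is a strictly dominant policy, and it earns the largest possible payoff along every trajectory.

**Theorem 2.** *Let $S\ge2$ and $\delta^\star(\rho)<\delta<1$. There is a two-player $\delta$-discounted game with initial distribution $\rho$, in which both players have a free action $*$, with the following property. For every regularizer, every schedule satisfying Assumption 2 and every $\eta\in(0,1)$, there exist $c_1>0$ and an open unbounded set $\mathcal D\subseteq\mathcal Y$ such that, from every $Y_1\in\mathcal D$, with probability at least $1-\eta$,*
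$$\pi_{i,n}(*\mid s)\le\varphi(-c_1\Gamma_{n-1})\qquad\text{for all }i,\ s\text{ and }n.$$

Thus, under Assumption 1, dominant policies are learned in all $\delta$-discounted games with initial distribution $\rho$ **if and only if $\delta\le\delta^\star(\rho)$**.

The mechanism is easiest to see for uniform $\rho$. Suppose that the players use costly actions everywhere. At any time, one *hot* state $k$ costs about $1$ and the others cost almost nothing. The costly actions lead to a cheap state, say $k+1$ modulo $S$, whereas the free action leads to the hot state.

The free action then has advantage about $\mathbf 1\{s=k\}-\delta$ at state $s$. Away from the hot state it looks bad, because its Q-value assumes that the player will pay on arrival. If the hot state rotates evenly, the average gradient of the free action, relative to the action in use, is about
$$\frac1S\sum_k\Big(\frac1S+\frac{\delta}{1-\delta}\mathbf 1\{s=k+1\}\Big)\big(\mathbf 1\{s=k\}-\delta\big)=\frac1S\Big(\frac1S-\frac{\delta}{1-\delta}\Big).$$
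This is negative exactly when $\delta>1/(S+1)$. Most of the proof consists in making the two learners produce such a rotation themselves, in step at all states and robustly to noise.

### 4.3 Basins of attraction

In the game of Theorem 2, playing $*$ everywhere is the only Nash policy. It is the only minimal Q-club set and is stochastically asymptotically stable under Assumption 1 [1, Proposition 1 and Corollary 1]. These properties give no lower bound on the relative volume of its basin.

**Corollary 1.** *Let $S\ge2$, $\delta^\star(\rho)<\delta<1$ and $\eta\in(0,1)$, and fix step sizes as in Assumption 2. There is a two-player $\delta$-discounted game with initial distribution $\rho$ and free actions, in which (EPG) with exact gradients drives $*$ to extinction at every pair. It does so from the uniform policy, and from a set of initial policies of relative volume at least $1-\eta$.*

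## 5 Concluding remarks

Regularized learning respects dominance in one-shot games, and policy gradient still learns dominant policies over any finite horizon. Once play can cycle between states, the general guarantee holds only for short episodes. With a uniform initial state, the critical expected length of a discounted episode is $1+1/S$.

The threshold is a worst-case statement, and our games have many actions. We do not know how few actions suffice, or whether extinction of a dominant policy can occur in zero-sum or single-controller games.

## References

[1] O. Abbadi, R. Laraki, and P. Mertikopoulos. State-action selection in general stochastic games under regularized policy gradient methods. *NeurIPS*, 2026.

[2] Y. Abbasi-Yadkori, P. L. Bartlett, V. Kanade, Y. Seldin, and C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NeurIPS*, 2013.

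[3] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *J. Mach. Learn. Res.*, 22, 2021.

[4] E. Akin. Domination or equilibrium. *Math. Biosci.*, 50, 1980.

[5] M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 44, 2005.

[6] O. Biggar and C. Papadimitriou. Computing stable limit cycles of learning in games. arXiv:2602.11315, 2026.

[7] M. Bravo and P. Mertikopoulos. On the robustness of learning in games with stochastically perturbed payoff observations. *Games Econom. Behav.*, 103, 2017.

[8] M. D'Andrea and B. Light. Equilibrium in multi-agent reinforcement learning. arXiv:2608.22840, 2026.

[9] E. Even-Dar, S. M. Kakade, and Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 34, 2009.

[10] D. J. Foster, N. Golowich, and S. M. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*, 2023.

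[11] A. Giannou, K. Lotidis, P. Mertikopoulos, and E. V. Vlatakis-Gkaragkounis. On the convergence of policy gradient methods to Nash equilibria in general stochastic games. *NeurIPS*, 2022.

[12] J. Hofbauer and W. H. Sandholm. Survival of dominated strategies under evolutionary dynamics. *Theoret. Econ.*, 6, 2011.

[13] J. Hofbauer, S. Sorin, and Y. Viossat. Time average replicator and best-reply dynamics. *Math. Oper. Res.*, 34, 2009.

[14] P. Mertikopoulos and W. H. Sandholm. Learning in games via reinforcement and regularization. *Math. Oper. Res.*, 41, 2016.

[15] P. Mertikopoulos and Y. Viossat. Survival of dominated strategies under imitation dynamics. arXiv:2209.08416, 2022.

[16] L. S. Shapley. Stochastic games. *Proc. Natl. Acad. Sci. USA*, 39, 1953.

[17] L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*. Princeton University Press, 1964.

## A General roadmap

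Appendix B lists the facts that we take from [1]. Appendix C shows that large scores follow *limit paths*, which depend on neither the regularizer nor the noise. This reduces Theorem 2 to finding a set to which all limit paths return after rescaling.

Theorem 1 is proved in Appendix D.1. Appendices D.2–D.4 construct the game and such a set. State 1 acts as a clock, and the other states read it through a small probability of moving there. Appendix D.5 concludes.

## B Auxiliary results

**Lemma B.1** ([1]).

(a) *At any pair, and for any two actions, $\psi_\alpha(y)\le\varphi(\theta'(1)+y_\alpha-y_{\alpha'})$.*

(b) *At any pair, let $h(p)=\sum_\alpha\theta(p_\alpha)$ on the simplex, and let $F(p,y)=h(p)+h^*(y)-\langle y,p\rangle$, where $h^*$ is the convex conjugate. Then $F\ge0$, and $\nabla_yF=\psi(y)-p$ is Lipschitz. Moreover, $F(p,y_n)\to0$ if and only if $\psi(y_n)\to p$.*

(c) *Under Assumption 2, for every $\eta>0$ there are $C>0$ and $\nu\in(0,1)$, independent of $Y_1$, such that, with probability at least $1-\eta$,*
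$$\Big\|\sum_{k\le n}\gamma_k(U_k+b_k)\Big\|\le C(1+\Gamma_n)^\nu\qquad\text{for all }n.$$

(d) *If $\pi_i^\star$ is the unique best reply to $\pi_{-i}$, then it is deterministic. At each state, its action has a strictly larger Q-value under $(\pi_i^\star,\pi_{-i})$ than any other action.*

Parts (a) and (c) are Lemmas F.6 and F.8 of [1], whose proofs apply to any two actions and to any finite set of directions, respectively. Part (b) is Lemmas C.1 and C.2 of [1] for a singleton. Part (d) is Theorem 1 of [1] for a single player.

## C Limit paths and traps

Suppose that each player has a distinguished action $*$. The *leaders* of $y\in\mathcal Y$ at a pair are the actions of maximal score. Let $\mathrm{BR}(y)$ be the set of profiles that play only leaders, and define
$$H(y)=\operatorname{conv}u(\mathrm{BR}(y)),\qquad \operatorname{lag}(y)=\min_{i,s}\Big(\max_\alpha y^s_{i\alpha}-y^s_{i*}\Big).$$
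A *limit path* is a Lipschitz curve $y(\cdot)$ such that every time $t$ has a neighborhood on which
$$y(t')-y(t)\in(t'-t)\,H(y(t)).\tag{2}$$

**Definition C.1.** A nonempty bounded open set $\mathcal O\subset\mathcal Y$ is a *trap* if there is $\Lambda\ge2$ with the following property. Every limit path on $[1,\Lambda]$ with $y(1)\in\overline{\mathcal O}$ admits $\tau\in[2,\Lambda]$ such that $y(\tau)/\tau\in\mathcal O$ and $\operatorname{lag}(y(t))>0$ on $[1,\tau]$.

**Lemma C.1.** *If $\mathcal O$ is a trap, then the estimate of Theorem 2 holds with $\mathcal D=\bigcup_{t\ge\bar t}t\mathcal O$, for some $\bar t$ and $c_1>0$.*

*Proof.* **Step 1: Approximate paths.** We claim that some integer $M$ has the following property. Let $t\ge M$, and let $Z$ be a piecewise constant curve with $Z(t)\in t\mathcal O$ and
$$\Big\|Z(r')-Z(r)-\int_r^{r'}u(\psi(Z))\Big\|\le\frac{r'}{M}\qquad(t\le r\le r'\le\Lambda t).\tag{3}$$
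Then there is $\tau\in[2,\Lambda]$ with $Z(\tau t)\in\tau t\,\mathcal O$ and $\operatorname{lag}(Z(r))\ge r/M$ on $[t,\tau t]$.

Otherwise, take a counterexample $(Z^M,t_M)$ for every $M$, and put $y^M(r)=Z^M(rt_M)/t_M$. By (3), these curves are within $\Lambda/M$ of uniformly Lipschitz curves with bounded initial values. A subsequence therefore converges uniformly to a Lipschitz curve $y$ with $y(1)\in\overline{\mathcal O}$.

Fix $r$. For $r'$ near $r$ and large $M$, every action that is not a leader of $y(r)$ trails in $Z^M(r't_M)$ by a fixed positive multiple of $t_M$. By Lemma B.1(a), the policies $\psi(Z^M(r't_M))$ approach $\mathrm{BR}(y(r))$, uniformly for such $r'$. Passing to the limit in (3) gives (2).

Thus $y$ is a limit path and has a return time $\tau$. Since $\mathcal O$ is open and $\operatorname{lag}$ is continuous and positively homogeneous, this $\tau$ works for $Z^M$ when $M$ is large. This is a contradiction.

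**Step 2: The iterates.** Let $Y_1\in t_0\mathcal O$ with $t_0\ge1$, and set
$$Z_n=Y_1+\sum_{k<n}\gamma_k\big(u(\pi_k)+U_k+b_k\big).$$
At each pair, $Z_n-Y_n$ is constant across actions, so $\pi_n=\psi(Z_n)$. Put $Z(r)=Z_n$ for $r\in[t_0+\Gamma_{n-1},t_0+\Gamma_n)$.

On the event of Lemma B.1(c), the left side of (3) is at most $C'(r')^\nu$ for all $t_0\le r\le r'$, where $C'$ does not depend on $t_0$ or $Y_1$. Hence (3) holds at all such times once $t_0$ is large. Applying Step 1 repeatedly gives $\operatorname{lag}(Z_n)\ge(t_0+\Gamma_{n-1})/M$ for every $n$. If also $t_0\ge M\theta'(1)$, Lemma B.1(a) gives the estimate with $c_1=1/M$. ∎

## D Omitted proofs from Section 4

### D.1 Dominant policies and the threshold

*Proof of Proposition 1.* At $\delta=1/(S+1)$, we have $\lambda_j=1/(S(S+1)\rho_j)$. Since $(S-1)\rho_1+\rho_2\le1$, the Cauchy–Schwarz inequality gives $(S-1)/\rho_1+1/\rho_2\ge S^2$. Since $\rho_1+\rho_2\le2/S$, we also have $\rho_1\rho_2\le S^{-2}$. Therefore
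$$\Phi_\rho(\delta)\ge\frac S{S+1}+\frac S{(S+1)^2}+\frac1{(S+1)^2}=1,$$
with equality for uniform $\rho$. ∎

Now assume the hypotheses of Theorem 1. By Lemma B.1(d), $\pi_i^\star$ plays a single action $\alpha^\star(s)$ at each state. By compactness, the Q-value of this action under $(\pi_i^\star,\pi_{-i})$ exceeds all others by some $\Delta>0$, uniformly in $s$ and $\pi_{-i}$.

**Lemma D.1.** *There are weights $w_s>0$ and a constant $c>0$ such that, for all $\pi\in\Pi$,*
$$J(\pi):=\sum_sw_s\,d^\pi(s)\,A_i^\pi(s,\alpha^\star(s))\ge c\,\|\pi_i-\pi_i^\star\|_1 .$$

*Proof.* Write $d=d^\pi$, $A(s)=A_i^\pi(s,\alpha^\star(s))$, and
$$m_s=1-\pi_i(\alpha^\star(s)\mid s),\qquad g(s)=V_{i,s}(\pi_i^\star,\pi_{-i})-V_{i,s}(\pi).$$
Let $P^\pi$ and $P^\star$ be the transition matrices of $\pi$ and $(\pi_i^\star,\pi_{-i})$. The Bellman equations give $g\ge\Delta m+P^\pi g$ and $A=g-P^\star g$. Iterating the first relation shows that $g\ge\Delta m\ge0$.

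Suppose that $\delta\le\delta^\star(\rho)$, and let $k$ maximize $g$. Then $A(s)\ge g(s)-\delta g(k)$ for all $s$, so (1) yields
$$J\ge\sum_{s\ne k}w_sd(s)g(s)+g(k)\Big[w_k\rho_k-\delta\sum_sw_s\rho_s-\frac{\delta^2}{1-\delta}\max_{s\ne k}w_s\Big].$$
Choose $w_1=(1+\lambda_2)/\rho_1$ and $w_s=(1+\lambda_1)/\rho_s$ for $s\ge2$. Since $\lambda_2/\rho_1=\lambda_1/\rho_2$, these weights are nonincreasing in $s$. The bracket then equals $1-\Phi_\rho(\delta)\ge0$, both for $k=1$ and for $k\ge2$. Hence $J\ge c'R$, where $R=\sum_{s\ne k}m_s$ and $c'>0$.

We also have $|A(s)|\le2m_s/(1-\delta)$ and $A(k)\ge(1-\delta)g(k)$. Thus $J\ge c''g(k)-c'''R$ for positive constants $c''$ and $c'''$. Combining the two bounds,
$$(1+c'''/c')\,J\ge c''g(k)\ge c''\Delta\max_sm_s .$$
The claim follows because $\|\pi_i-\pi_i^\star\|_1=2\sum_sm_s$.

If the game is acyclic, relabel the states in the acyclic order. Then $A(s)\ge(1-\delta)g(s)-\sum_{s'>s}g(s')$, and so
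$$J\ge\sum_sg(s)\Big[(1-\delta)\rho_sw_s-\frac1{1-\delta}\sum_{s'<s}w_{s'}\Big].$$
Choose the weights recursively so that every bracket equals $1$. ∎

*Proof of Theorem 1.* Let $E(y)=\sum_sw_sF(\pi_i^\star(\cdot\mid s),y_i^s)$. By Lemma B.1(b), $\nabla E$ is bounded and Lipschitz, and $\langle\nabla E(Y_n),v(\pi_n)\rangle=-J(\pi_n)$. Therefore, for a constant $C'$,
$$E(Y_{n+1})\le E(Y_n)-c\gamma_n\|\pi_{i,n}-\pi_i^\star\|_1+\xi_n,$$
where
$$\xi_n=\gamma_n\langle\nabla E(Y_n),U_n+b_n\rangle+C'\gamma_n^2\|v(\pi_n)+U_n+b_n\|^2 .$$
Under Assumption 1, $\sum_n\xi_n$ converges almost surely. Indeed, its martingale part is bounded in $L^2$, and the remaining terms are absolutely summable in expectation.

The sequence $E(Y_n)-\sum_{k<n}\xi_k$ is nonincreasing and bounded below. Hence $E(Y_n)$ converges and $\sum_n\gamma_n\|\pi_{i,n}-\pi_i^\star\|_1<\infty$. As $\sum_n\gamma_n=\infty$, a subsequence of $\pi_{i,n}$ tends to $\pi_i^\star$. By Lemma B.1(b), the limit of $E(Y_n)$ is zero, and so $\pi_{i,n}\to\pi_i^\star$.

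By uniform continuity, the Q-value of $\alpha^\star(s)$ under $\pi_n$ eventually exceeds all others by $\Delta/2$. The series $\sum_n\gamma_n(U_n+b_n)$ also converges almost surely. The score of $\alpha^\star(s)$ thus leads every other score by at least $\rho_1\Delta\Gamma_{n-1}/2$ minus a finite random constant. Lemma B.1(a) gives the rate. ∎

### D.2 Construction of the game

Let $\delta>\delta^\star(\rho)$. Since $\delta^\star(\rho)\le1/3$, we can fix $\beta$ with $\delta^\star(\rho)<\beta\le\min\{\delta,2/5\}$. We first build a $\beta$-discounted game with unnormalized rewards. Put $\mu=\beta/(1-\beta)$, and let $\bar k=2$ for $k=1$ and $\bar k=1$ for $k\ge2$.

**Lemma D.2.** *There are $x_1,\dots,x_S>0$ with sum $1$, and $c\in(0,1)$, such that, for every state $s$,*
$$\sum_kx_k\big(\rho_s+\mu\mathbf 1\{s=\bar k\}\big)\big(\mathbf 1\{s=k\}-\beta\big)\le-5c.\tag{4}$$

*Proof.* Evaluate $\lambda_1$ and $\lambda_2$ at $\beta$. The sums in (4) are all negative exactly when
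$$x_1<\beta+\lambda_1(1-x_1),\qquad x_2<\beta+\lambda_2x_1,\qquad x_s<\beta\quad(s\ge3).$$
Let $\hat x_1=(\beta+\lambda_1)/(1+\lambda_1)$, $\hat x_2=\beta+\lambda_2\hat x_1$, and $\hat x_s=\beta$ for $s\ge3$. Their sum is $1+(\Phi_\rho(\beta)-1)/(1+\lambda_1)>1$. Dividing $\hat x$ by this sum gives the required strict inequalities. ∎

Fix $x_0\in(0,1/S]$ with $60Sx_0\le c$. From now on, $\varepsilon>0$ is small, and the constants in $O(\cdot)$ and $\asymp$ depend only on the data fixed so far. Let $\kappa=\varepsilon^4$, and let $L$ be a multiple of $2S$ with $41\le\kappa L\le42$.

**Actions and phases.** Both players have the action set $\mathbb Z_{8L}\cup\{*\}$. Elements $l\in\mathbb Z_{8L}$ are also called *phases*, and they carry the following data at state $s$.

| Type of $l$ | Hot state | Cost $C_l(s)$ | Destination | Weight $\omega_l$ | Nominal value $\bar V_l(s)$ |
|---|---|---|---|---|---|
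| *Mode $k$*: $l\equiv2k \pmod{2S}$ | $k$ | $\mathbf 1\{s=k\}$ | $\bar k$ | $x_k$ | $-C_l(s)$ |
| *Tick*: $l$ odd | $1$ | $2\cdot\mathbf 1\{s=1\}$ | $s$ | $x_0$ | $-C_l(s)/(1-\beta)$ |

**Transitions.** Suppose that players 1 and 2 choose $a,b\in\mathbb Z_{8L}$ at state $s$, and let $z\in(-4L,4L]$ represent $a-b$. The phase is the action of the player who is behind: $l=b$ if $z\ge1$, and $l=a$ if $z\le0$.

With probability $\beta-\varepsilon^2$, play moves to the destination. With probability $\varepsilon^2$, it moves to state $1$ if $l+\mathbf 1\{z\ge1\}$ is even, and stays at $s$ otherwise.

**Rewards.** The rewards are $r_i=-C_l(s)-5\varepsilon^2-f_i$, where
$$f_1=\begin{cases}40,&z<0,\\ p_l(s),&z=0,\\ \kappa(z-1),&z\ge1,\end{cases}\qquad f_2=\begin{cases}\kappa|z|,&z\le0,\\ 15,&z=1,\\ 40,&z\ge2.\end{cases}$$
Play is *synchronized at $l$* if both players choose $l$ at every state. Let $d_l$ be the expected number of visits to state 1 under such play, and set
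$$p_l(1)=\frac{\varepsilon^3}{\omega_ld_l},\qquad p_l(s)=-\varepsilon^3-(-1)^l\varepsilon^2\big(\bar V_l(s)-\bar V_l(1)\big)\quad(s\ne1).$$

**The free action.** A player who chooses $*$ receives $0$. If the opponent chooses $l\in\mathbb Z_{8L}$, the opponent receives $-1$, and play moves to the hot state of $l$ with probability $\beta$. If both choose $*$, play stays at $s$ with probability $\beta$.

Since $|p_l(s)|<5\varepsilon^2$, the action $*$ is free. All rewards lie in $[-171,0]$ and $\rho_1\le d^\pi(s)\le5/3$, so $\|u\|\le500$.

### D.3 The gradient field

Call $\pi$ *regular* if it never plays $*$, and if $a-b\in\{0,1\}$ whenever $(a,b)$ has positive probability at some state. The phase is then the action of player 2.

**Lemma D.3.** *Let $\pi$ be regular, fix a state $s$, and write $Q_i(\cdot)=Q_i^\pi(s,\cdot)$. For small $\varepsilon$, the following hold.*

(a) *Suppose that the opponent of player $i$ plays $l$ at $s$. Then $Q_i(e)-Q_i(e+1)=\kappa$ for $l+1\le e<l+3L$, and also for $e=l$ if $i=2$.*

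(b) *In the same situation, every action of $\mathbb Z_{8L}$ outside $\{l,\dots,l+L\}$ has advantage at most $-10$, except possibly $l-1$ if $i=2$.*

(c) *If player 1 plays $l+1$ at $s$, then $Q_2(l+1)-Q_2(l)\ge1$.*

(d) *If $s=1$ and player 2 plays $l$ there, then $Q_1(l+1)-Q_1(l)=\varepsilon^3/(\omega_ld_l)$.*

(e) *Let $s\ne1$. Suppose that player 2 plays $l$ at $s$, plays $l'\in\{l,l+1\}$ at state 1, and uses only $l'-1$ or $l'$ at state 2. Then $Q_1(l+1)-Q_1(l)$ lies in $[-2\varepsilon^3,0]$ if $l'=l$, and is at least $\varepsilon^2/2$ if $l'=l+1$.*

(f) *We have $|u^s_{i*}(\pi)|\le60$. If play is synchronized at a phase of mode $k$, then*
$$u^s_{i*}(\pi)=\big(\rho_s+\mu\mathbf 1\{s=\bar k\}\big)\big(\mathbf 1\{s=k\}-\beta\big)+O(\varepsilon^2).$$

*Proof.* Under a regular profile, stage rewards lie in $[-18,0]$. Values therefore lie in $[-30,0]$, and the continuation term of any Q-value lies in $[-12,0]$.

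In (a) and (d), the two actions produce the same phase and the same transitions, so only $f_i$ differs. In (b), we have $f_i\ge40$, because $\kappa L\ge41$. In (c), the difference is at least $15-2-12=1$.

For (e), write $V(s)=V_{1,s}(\pi)$. The definition of the transitions gives
$$Q_1(l+1)-Q_1(l)=p_l(s)+(-1)^l\varepsilon^2\big(V(s)-V(1)\big).\tag{5}$$
Up to $O(\varepsilon^2)$, the value of a state is minus its cost plus $\beta$ times the value of its destination.

If $l$ or $l'$ has mode 1, every phase used at state 2 is a tick or has mode 1. State 2 then has zero cost and is its own destination, so $V(2)=O(\varepsilon^2)$. If $l'$ does not have mode 1, state 1 is its own destination. In all cases,
$$V(1)=\bar V_{l'}(1)+O(\varepsilon^2).$$
Likewise, $V(s)=\bar V_l(s)+O(\varepsilon^2)$ if $l$ is a tick or has mode 1. In the other modes, $\bar V_l(1)=0$ and $V(s)=\bar V_l(s)+\beta V(1)+O(\varepsilon^2)$. Hence (5) equals
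$$-\varepsilon^3+\chi\,\varepsilon^2(-1)^l\big(\bar V_l(1)-\bar V_{l'}(1)\big)+O(\varepsilon^4),\qquad\chi\in\{1,1-\beta\}.$$
The nominal value of state 1 is at least $-1$ in modes and at most $-2$ in ticks. Since $\chi\ge3/5$, this proves (e).

For (f), the first bound follows from the range of the values. In synchronized mode $k$, we have $V_{i,s}=-\mathbf 1\{s=k\}+O(\varepsilon^2)$ and $d^\pi(s)=\rho_s+\mu\mathbf 1\{s=\bar k\}+O(\varepsilon^2)$. Finally, $Q_i(*)=\beta V_{i,k}$. ∎

### D.4 Construction of a trap

At a given pair, write $G_e=y_e-y_{e+1}$ for the *gap* at $e\in\mathbb Z_{8L}$. Let $\mathcal O_j$ be the set of scores with $\|y\|<1000$ that satisfy the following conditions at every pair:

- **(O1)** $y_j-y_a>\kappa\rho_1/8$ for all $a\in\mathbb Z_{8L}\setminus\{j\}$, and $G_j<40\kappa/\rho_1$.
- **(O2)** For some $\vartheta\in(\rho_1/2,3)$, we have $|G_e-\kappa\vartheta|<\varepsilon\kappa$ whenever $j<e<j+2L$.
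- **(O3)** $y_j-y_*>c/2$.

These sets are open and bounded. The set $\mathcal O_0$ contains the score $y^\circ$ given at every pair by
$$y^\circ_a=-\kappa a\quad(0\le a<8L),\qquad y^\circ_*=-400.\tag{6}$$

**Lemma D.4.** *For small $\varepsilon$, the set $\mathcal O=\bigcup_j\mathcal O_j$ is a trap.*

*Proof.* Let $y$ be a limit path with $y(1)\in\overline{\mathcal O_j}$, so that (O1)–(O3) hold with weak inequalities. We show that its leaders go through *rounds* $l=j,\dots,j+L$.

Round $l$ starts at a time $t_l$, with leaders $(l,l)$ at state 1 and $(l-1,l-1)$ at the other states. It has three parts:

1. Each state $s\ne1$ moves to $(l,l-1)$ and then to $(l,l)$.
2. Play is synchronized at $l$.
3. State 1 moves to $(l+1,l)$ and then to $(l+1,l+1)$, which starts the next round.

Round $j$ starts directly with its second part, at $t_j=1$. We stop at the time $\tau$ in round $j+L$ at which the gap $G_{j+L}$ of the pair $(1,1)$ has fallen to half of its value at $t_{j+L}$.

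Call the path *orderly up to $t$* if it follows this pattern on $[1,t)$, with ties only at the instants of the moves. Between moves, (2) gives $\dot y=u(\pi)$ for a deterministic regular profile $\pi$. The leaders have zero advantage, so the maximal score at each pair is constant.

Steps 1–3 give estimates that hold as long as the path is orderly. Step 4 deduces that it remains orderly until $\tau$.

**Step 1: Within $\mathbb Z_{8L}$, only a successor can catch a leader.** Fix a pair $(i,s)$, take $\vartheta$ from (O2), and put
$$T(t)=\vartheta+\int_1^td^{\pi}(s)\in[\rho_1t/2,\,3t].$$
Let $j<e<j+2L$. Lemma D.3(a) applies to $e$ until the opponent reaches $e$ (if $i=1$) or $e+1$ (if $i=2$). Until then,
$$|G_e(t)-\kappa T(t)|\le\varepsilon\kappa,\qquad\text{and so}\qquad\kappa\rho_1t/3\le G_e(t)\le4\kappa t.\tag{7}$$
If the current leader is $e$, the actions $e+2,\dots,j+2L$ therefore trail $e+1$ strictly.

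Now take an action of $\mathbb Z_{8L}$ outside $\{e,\dots,j+2L\}$. It has had negative advantage ever since it ceased to lead, or since time 1 if it never led. This follows from Lemma D.3(b), or from parts (c)–(e) when it immediately precedes the leader and (b) does not apply. Hence it also trails strictly.

**Step 2: Timing.** Call the gap at the current leader the *front gap*. Lemma D.3 gives its derivative during round $l$.

| Pair | Leaders at its state | Derivative of the front gap |
|---|---|---|
| $(1,s)$ | $(e+1,e)$ | $\kappa d^\pi(s)$ |
| $(2,s)$ | $(e,e)$ | $\kappa d^\pi(s)$ |
| $(1,s)$, $s\ne1$ | $(l,l)$ | in $[0,4\varepsilon^3]$ |
| $(1,s)$, $s\ne1$ | $(l-1,l-1)$ | at most $-\rho_1\varepsilon^2/2$ |
| $(2,s)$ | $(e+1,e)$ | at most $-\rho_1$ |
| $(1,1)$ | $(l,l)$ | $-d^\pi(1)\,\varepsilon^3/(\omega_ld_l)$ |

By (7) and (O1), each front gap is initially positive. It decreases only in the last three cases, which correspond to the moves in the pattern.

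The front gap of $(1,1)$ at $t_l$ is $\asymp\kappa t_l$, so it takes a time $\asymp\varepsilon t_l$ to close. A front gap of player 2 is $O(\kappa t_l)$ when it starts to decrease, so it closes in time $O(\varepsilon^4t_l)$.

Let $s\ne1$ and $l>j$. During the preceding round, the front gap of $(1,s)$ grew at rate at most $4\varepsilon^3$ for a time $O(\varepsilon t_l)$. It is therefore $O(\kappa t_l)$ at time $t_l$, and it closes in time $O(\varepsilon^2t_l)$.

Thus the first part of a round lasts $O(\varepsilon^2t_l)$, and it ends before the front gap of $(1,1)$ has been halved. Every completed round satisfies $t_{l+1}-t_l\asymp\varepsilon t_l$. None of the constants depends on $l$.

During synchronized play, the front gap of $(1,1)$ decreases at the exact rate $\varepsilon^3/\omega_l$. Let $T$ now refer to this pair. For $l>j$, (7) shows that both the round and its synchronized part have length
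$$\varepsilon\,\omega_l\,T(t_l)+O(\varepsilon^2t_l).\tag{8}$$

**Step 3: The free action falls behind.** Consider $2S$ consecutive completed rounds after round $j$, starting at time $t$. They contain each mode once, together with $S$ ticks, and $T$ changes by $O(\varepsilon t)$ during them. By (8), their total length is at most $2\varepsilon T(t)+O(\varepsilon^2t)$.

By (4), (8) and Lemma D.3(f), the score of $*$ at any pair changes during these rounds by at most
$$\varepsilon T(t)\,(-5c+60Sx_0)+O(\varepsilon^2t)\le-4c\,\varepsilon T(t)+O(\varepsilon^2t).$$
Since $T(t)\asymp t$, this is at most $-c$ times their total length when $\varepsilon$ is small.

Up to any time $t$, round $j$ and the last incomplete group of rounds together last $O(\varepsilon t)$. Using (O3), we obtain, at every pair,
$$\max_{a\in\mathbb Z_{8L}}y_a(t)-y_*(t)\ge\frac c2+c(t-1)-O(\varepsilon t).\tag{9}$$
The right side is positive for $t\ge1$ and exceeds $ct/2$ for $t\ge2$.

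**Step 4: Ties are resolved immediately.** Suppose that the path is orderly up to $t$. By Steps 1–3, any tie at $t$ is between a leader and its successor, and it corresponds to a move that is due in the pattern.

At most one player is tied at each state, so every profile in $\mathrm{BR}(y(t))$ is regular. A tie at state 1 never coincides with a tie elsewhere. For each tied pair, the hypotheses of the relevant part (c), (d) or (e) of Lemma D.3 thus hold throughout $\mathrm{BR}(y(t))$.

Every vector in $H(y(t))$ therefore favors the successor strictly. By (2), the successor is the unique leader just after $t$, and the path remains orderly. Since the pattern has finitely many moves, the path is orderly up to $\tau$. By (9), $\operatorname{lag}(y(t))>0$ on $[1,\tau]$.

**Step 5: Return.** Since $t_{l+1}/t_l-1\asymp\varepsilon$ and $L\asymp\varepsilon^{-4}$, we have $\log\tau\asymp\varepsilon^{-3}$. This provides the bound $\Lambda$, and it gives $\varepsilon\kappa\tau>2000$ for small $\varepsilon$. We check that $y(\tau)/\tau\in\mathcal O_{j+L}$.

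First, $\|y(\tau)\|\le1000+500(\tau-1)<1000\tau$, and (O3) follows from (9).

Next, let $j+L<e<j+3L$. Lemma D.3(a) has applied to $e$ throughout, so
$$G_e(\tau)=G_e(1)+\kappa\int_1^\tau d^\pi(s),\qquad|G_e(1)|\le2000<\varepsilon\kappa\tau .$$
This gives (O2) with $\vartheta=\tau^{-1}\int_1^\tau d^\pi(s)$.

It remains to check (O1). Each gap $G_{j+L}$ satisfied (7) at time $t_{j+L}=(1-O(\varepsilon))\tau$. Since then, it has either been halved or has not decreased, so it exceeds $\kappa\rho_1\tau/8$.

The front gap of $(1,1)$ falls at rate at least $\rho_1\varepsilon^3/2$, so $\tau-t_{j+L}\le4\varepsilon\tau/\rho_1$. By (7) and the table, every gap $G_{j+L}(\tau)$ is at most $4\kappa\tau+16\kappa\tau/\rho_1<40\kappa\tau/\rho_1$.

Finally, the actions $j+L+2,\dots,j+2L$ trail $j+L+1$. By Lemma D.3(b) and (c), every action of $\mathbb Z_{8L}$ outside $\{j+L,\dots,j+2L\}$ had advantage at most $-1$ during the last synchronized interval. That interval has length $\asymp\varepsilon\tau$, so these actions trail by more than $\kappa\rho_1\tau/8$. ∎

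### D.5 Extinction and basins of attraction

*Proof of Theorem 2.* Modify the game of Appendix D.2 by setting
$$P'(s'\mid s,\alpha)=P(s'\mid s,\alpha)+(\delta-\beta)\rho_{s'} .$$
The new game is $\delta$-discounted. Substitution in the Bellman and visitation equations gives
$$V'_{i,s}=V_{i,s}+\frac{\delta-\beta}{1-\delta}V_{i,\rho},\qquad Q'_i=Q_i+\frac{\delta-\beta}{1-\delta}V_{i,\rho},\qquad d'=\frac{1-\beta}{1-\delta}\,d .$$
Now divide all rewards by $200$, so that they lie in $[-1,0]$. The action $*$ remains free, and the centered field becomes $\zeta u$, where $\zeta=(1-\beta)/(200(1-\delta))$.

The limit paths of this game are those of the original game multiplied by $\zeta$. By Lemma D.4, $\zeta\mathcal O$ is a trap, and Lemma C.1 completes the proof. ∎

*Proof of Corollary 1.* Take the game just constructed and a large number $t$. Replace each action $a\in\{0,\dots,8L-1\}$ by
$$K_a=\big\lceil\exp\big(\zeta t(400-\kappa a)\big)\big\rceil$$
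identical copies, and keep a single copy of $*$. The action $*$ remains free.

Copies receive identical gradients. Under (EPG), the aggregated scores $\log\sum_{\text{copies}}\exp(Y)$ therefore follow (EPG) in the game without copies.

From the uniform policy, the aggregated scores are $\log K_a$ for $a$ and $0$ for $*$. Subtracting $400\zeta t$ from all of them does not change the policies. After this shift and division by $t$, they converge to $\zeta y^\circ$ as $t\to\infty$, by (6). For large $t$, the shifted scores thus lie in $t\zeta\mathcal O\subseteq\mathcal D$. The dynamics are deterministic, so Theorem 2 gives extinction.

A uniformly distributed policy is obtained by normalizing independent standard exponential variables at each pair. Its aggregated scores can therefore be taken to be logarithms of Gamma variables, with shape $K_a$ for $a$ and shape $1$ for $*$. They differ from the preceding scores by amounts that are bounded in probability as $t\to\infty$. After the same shift, they lie in $t\zeta\mathcal O$ with probability tending to one, and hence at least $1-\eta$ for large $t$. ∎
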